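\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sfive}[2]{\mathsf{S5}_{#1}^{#2}}
\newcommand{\KTB}[1]{\mathsf{KTB}^{#1}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\vw}{\mathit{vw}}
\newcommand{\trk}{\mathit{tr}}
\newcommand{\chk}{\mathit{ch}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\rZ}{\mathsf{Z}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rJ}{\mathsf{J}}
\newcommand{\rN}{\mathsf{N}}
\newcommand{\rW}{\mathsf{W}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}

\begin{document}

\title{Axiomatizability and decidability of knowing-what logic on models of bounded diameter}
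\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding the conditional ``knowing what'' operator to K or to multi-agent S5 is known to preserve finite axiomatizability and decidability. We ask whether this is still so on models of diameter at most $n$, where $n$-th order mutual knowledge is already common knowledge. Without the operator, all the logics we consider are finitely axiomatizable and decidable. With it, the logic of $m$-agent S5 models of diameter at most $n$ is decidable if and only if $m=1$, $n=1$, or $m=n=2$. For $m,n\ge 2$ it cannot be axiomatized by finitely many schemas and the usual rules. The logic of one-agent reflexive symmetric models of diameter at most $n$ is decidable if and only if $n=1$. Three value names suffice for undecidability. In the undecidable cases, the logic of the models with finitely many values is not recursively enumerable, although any fixed finite bound on the number of values gives a decidable logic.
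\end{abstract}

\section{Introduction}

Besides knowing that something is true, an agent may know what something is, for example what a password is. Plaza \cite{Plaza} introduced an operator for this kind of knowledge. Wang and Fan \cite{WF13,WF14} made it conditional and axiomatized it on multi-agent S5 models. In the notation of Ding \cite{Ding}, the formula $\nabla_i(\phi,d)$ says that the name $d$ has the same value in all the $\phi$-worlds that agent $i$ considers possible.

So far the operator has turned out to be very cheap. Ding showed that on arbitrary Kripke models three extra axioms suffice and satisfiability stays in PSPACE. Gu and Wang \cite{GW} recast that logic as a normal modal logic. On S5 models the logic is decidable, by a result of Xiong reported in \cite{Ding}. Related logics remain decidable with equality and function symbols \cite{Baltag}, with distributed and common knowledge \cite{BS}, and with successor arithmetic \cite{HWang}. Undecidability is known for languages that can speak about values through variables. These include bundled fragments of first-order modal logic with predicates \cite{Wang17,PRW}. Closest to our topic, global consequence is undecidable in constant-domain one-variable modal logic with equality and non-rigid constants, over K and over S5 with at least two agents \cite[Theorem 4]{AHKMW}. In that language a variable can keep its value through nested modalities. The operator $\nabla$ only compares the successors of a single world.

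One might therefore expect $\nabla$ to be harmless over any well-behaved modal logic. Two passing remarks in \cite{Ding} suggest where to test this. One is that reflexivity makes the agents interact: a world that belongs to two information cells passes its values from one to the other. The other is that countably many values are enough, which raises the question whether infinitely many are ever needed for a single formula. On K and S5 we can keep the interaction under control by unravelling, which moves worlds far apart. What happens if worlds must stay close to each other?

Staying close has a familiar epistemic meaning. Let $E$ stand for ``everybody knows''. A connected reflexive symmetric frame has diameter at most $n$ exactly when it validates $E^np\to E^{n+1}p$, that is, when common knowledge is reached at level $n$. This happens for some $n$ in every finite-state system \cite{FI}. For one agent, adding this axiom to KTB gives a classical sequence of logics between KTB and S5 \cite{Thomas}. In ordinary modal logic the axiom causes no trouble, since it is a Sahlqvist formula and is preserved by filtration of connected symmetric models.

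In this paper we show that it causes a great deal of trouble for $\nabla$. For $m$ agents and S5 models of diameter at most $n$, the picture is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $n=1$ & $n=2$ & $n\ge 3$\\ \hline
$m=1$ & decidable & decidable & decidable\\
$m=2$ & decidable & decidable$^*$ & undecidable$^*$\\
$m\ge3$ & decidable & undecidable$^*$ & undecidable$^*$
\end{tabular}
\end{center}
The first row is just the known one-agent S5 logic. A star marks the cases where we prove that no finite set of schemas is sound and complete with the rules of \cite{Ding,WF14}. The decidable cases are exactly those with the finite model property. On one-agent reflexive symmetric models, undecidability begins at diameter $2$. All our undecidability results use three value names, and in each undecidable case some satisfiable formula needs infinitely many values. To our knowledge, these are the first examples in which adding $\nabla$ alone to a decidable modal logic makes it undecidable.

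Section 2 fixes the notation. Section 3 proves that finitely many schemas do not suffice. Section 4 treats the decidable cases and Section 5 the undecidable ones. Section 6 lists what remains open.

\section{Preliminaries}

We use the language of \cite{Ding} with finitely many agents $1,\dots,m$:
\[\phi ::= \top\mid p\mid\lnot\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid\nabla_i(\phi,d).\]
Here $p$ ranges over countably many proposition letters and $d$ over countably many value names. The other connectives and $\Diamond_i$ are defined as usual, and $E\phi$ is $\bigwedge_{i\le m}\Box_i\phi$. We write $Sub(\phi)$ for the set of subformulas of $\phi$.

A model $\M=\langle S,O,\{\to_i\},V,V_{\mathbf D}\rangle$ is a Kripke model together with a non-empty set $O$ of values and a value $V_{\mathbf D}(d,w)\in O$ for each name $d$ and world $w$. We abbreviate this value as $d(w)$. The clause for $\nabla$ is
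\[\M,w\vDash\nabla_i(\phi,d)\iff d\text{ is constant on }\{w'\mid w\to_i w'\text{ and }\M,w'\vDash\phi\}.\]

All our relations are reflexive and symmetric. The classes of an equivalence relation $\to_i$ are called \emph{$i$-cells}. A path may use the relation of any agent at each step. A model has \emph{diameter at most $n$} if any two worlds are joined by a path of length at most $n$.

\begin{definition}
For $m,n\ge1$, $\Sfive mn$ is the class of models of diameter at most $n$ with $m$ equivalence relations, and $\KTB n$ is the class of models of diameter at most $n$ with one reflexive symmetric relation. The logic of a class is the set of formulas valid on it.
\end{definition}

In these models $E^n\phi$ says that $\phi$ is true everywhere. Note that $\Sfive1n=\Sfive11=\KTB1$. Truth at a world depends only on its connected component, so we would get the same logics from all S5 or KTB frames validating $E^np\to E^{n+1}p$. By Sahlqvist's theorem \cite{BdRV}, this axiom added to $m$-agent S5 or to KTB axiomatizes the $\nabla$-free part. The classes and the truth conditions are definable in two-sorted first-order logic, so all our logics are recursively enumerable.

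We will build several models by prescribing what should be true at each world. Fix a set $\Sigma=Sub(\phi_0)$. A \emph{type} is a subset of $\Sigma$ that respects $\top$, $\lnot$ and $\land$. The type $\tp(w)$ of a world in a model is the set of members of $\Sigma$ true at it. Now take a frame with an assignment of values, and label each world $w$ with a type $\tp(w)$. We call the labelling \emph{faithful} if, for all $w$ and all modal formulas in $\Sigma$:
\begin{itemize}
\item $\Box_i\psi\in\tp(w)$ iff $\psi\in\tp(w')$ whenever $w\to_iw'$;
\item $\nabla_i(\psi,d)\in\tp(w)$ iff $d$ is constant on $\{w'\mid w\to_iw'\text{ and }\psi\in\tp(w')\}$.
\end{itemize}
Induction on formulas immediately gives:

\begin{lemma}[truth lemma]\label{truth}
Given a faithful labelling, put $V(p)=\{w\mid p\in\tp(w)\}$. Then for all $\psi\in\Sigma$, $\psi$ is true at $w$ iff $\psi\in\tp(w)$.
\end{lemma}

\section{Incompleteness}

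The systems in \cite{Ding,WF14} consist of the tautologies, finitely many schemas, and three rules: modus ponens, necessitation, and replacement of provable equivalents. A schema stands for all results of substituting formulas for the letters and names for the names in one formula. We call a logic \emph{finitely axiomatizable} if it is the set of theorems of such a system.

Throughout this section $m,n\ge2$. We follow a strategy that goes back to Monk \cite{Monk}: we build an impossible structure whose defect no short formula can detect. Ours is a long cycle of cells in which each cell passes a value on to the next, except that the last one changes it.

Let $a(j)=2$ if $j\equiv n\pmod 2$, and $a(j)=1$ otherwise.

\begin{definition}\label{grid}
Take non-empty sets of row indices $r$ and column indices $s$, and a set of \emph{crossings}. Each crossing has one row index and one column index, and every pair $(r,s)$ has at least one crossing. The worlds of the \emph{grid frame} are the crossings and further worlds $x_{r,j}$ $(0\le j\le n-2)$ and $y_s$. Its cells are:
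\begin{itemize}
\item for agent $1$, the \emph{row} $r$, consisting of $x_{r,n-2}$ and the crossings with row index $r$;
\item for agent $2$, the \emph{column} $s$, consisting of $y_s$ and the crossings with column index $s$;
\item for agent $a(j)$, the set $\{x_{r,j-1},x_{r,j}\}$, where $1\le j\le n-2$;
\item for agent $a(0)$, the set of all $x_{r,0}$, and for agent $1$, the set of all $y_s$;
\item for the agents $i\ge3$, the singletons.
\end{itemize}
The \emph{level} of $x_{r,j}$ is $j$, that of a crossing is $n-1$, and that of $y_s$ is $n$.
\end{definition}

\begin{lemma}\label{diam}
Every grid frame has diameter at most $n$.
\end{lemma}
\begin{proof}
Every row meets every column, so any world of a row is within two steps of any world of a column. Hence every $x_{r,j}$ and every crossing is within $n$ steps of every crossing and every $y_s$. The $y_s$ share a cell. Finally, $x_{r,i}$ and $x_{r',j}$ are joined by a path of length $i+j+1$ through level $0$, and by one of length $2(n-2)-i-j+3$ through a column. These lengths add up to $2n$.
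\end{proof}

For $N\ge3$ let $\F_N$ be the grid frame with $r,s\in\{1,\dots,N\}$ and exactly one crossing $z_{r,s}$ for each pair. Call the following worlds \emph{live}:
\[z_{r,r},\qquad z_{r+1,r}\ \ (r<N),\qquad z_{1,N},\qquad x_{r,j}\ \ (j\ge1).\]
Give the live worlds the value $0$. Give every other world a private value, different from $0$, $1$ and all other private values. For every name $d$, we evaluate $\nabla_i(\phi,d)$ in a cell by these values, with one exception: \emph{column $N$ reads the value of $z_{1,N}$ as $1$}. Row $1$ still reads it as $0$. Letting the comparison of values depend on the viewpoint in this way is in the spirit of the ternary semantics of \cite{GW}.

Let $\Lambda_N$ be the set of formulas that are true, in this twisted sense, at all worlds of $\F_N$ under all valuations of the letters. It contains the tautologies and is closed under the three rules. It is also closed under substitution, since all valuations are allowed and all names are treated alike.

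\begin{lemma}\label{defect}
Some formula valid on $\Sfive mn$ is not in $\Lambda_N$.
\end{lemma}
\begin{proof}
Take a letter $p_w$ for each world $w$ of $\F_N$. Let $\chi$ say that exactly one $p_w$ is true and that, for every $i$-cell $C$ and all $w,w',w''\in C$,
\[p_w\to\Box_i\bigvee_{u\in C}p_u,\qquad p_w\to\Diamond_ip_{w'},\qquad p_w\to\pm\nabla_i(p_{w'}\lor p_{w''},d).\]
The last $\nabla$-formula is negated iff $C$ reads different values at $w'$ and $w''$. The valuation $V(p_w)=\{w\}$ shows that $\lnot E^n\chi\notin\Lambda_N$.

Suppose $E^n\chi$ holds in some $\M\in\Sfive mn$. Say that a world of $\M$ lies over $w$ if it satisfies $p_w$. This maps each $i$-cell of $\M$ onto an $i$-cell $C$ of $\F_N$, and two of its members have the same $d$-value iff $C$ reads the same value at their images. As $\F_N$ is connected, we can fix worlds $X_r$ over $x_{r,0}$ and $Y_s$ over $y_s$. In the $a(1)$-cell of $X_r$, the worlds lying over live worlds have a common $d$-value. Call it $\alpha_r$.

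Let $z_{r,s}$ be live, and take a path of length at most $n$ from $X_r$ to $Y_s$. A step in $\F_N$ raises the level by at most one, so the path lies over
\[x_{r,0},\dots,x_{r,n-2},z_{r,s},y_s,\]
and its $j$-th step belongs to agent $a(j)$. Its inner worlds lie over live worlds, and only its last step lies over a column. So all its inner worlds have the value $\alpha_r$. Thus in the $2$-cell of $Y_s$ the worlds over $z_{r,s}$ have the value $\alpha_r$. For $s<N$ this gives $\alpha_s=\alpha_{s+1}$, and for $s=N$ it gives $\alpha_N\ne\alpha_1$. This is a contradiction, so $\lnot E^n\chi$ is valid.
\end{proof}

\begin{lemma}\label{short}
If $\phi$ is valid on $\Sfive mn$, $|Sub(\phi)|\le h$ and $N>2^h(2^h+2)$, then $\phi\in\Lambda_N$.
\end{lemma}
\begin{proof}
Suppose that some valuation refutes $\phi$ on $\F_N$. Label each world with its type for $\Sigma=Sub(\phi)$ in the twisted semantics. There is a set $I$ of more than $2^h+2$ indices $r$ for which the worlds $z_{r,r}$ have the same type $\tau$. The rows indexed by $I$ therefore agree on the $\Box_1$- and $\nabla_1$-formulas in $\Sigma$, and the columns indexed by $I$ agree on the $\Box_2$- and $\nabla_2$-formulas.

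Let $b=\min I$ and $e=\max I$. At most $2^h$ worlds of column $e$ have a type that occurs only once in that column. So there is $k\in I$ with $b<k<e$ such that $z_{k,e}$ shares its type with another world of column $e$. As $1<k<e$, the world $z_{k,e}$ has a private value. Hence
\begin{equation}\label{private}
\text{if }\nabla_2(\psi,d)\in\Sigma\text{ holds in column }e,\text{ then }\psi\notin\tp(z_{k,e}).
\end{equation}

Now we cut the cycle. Delete $z_{k,k}$. Give the remaining live worlds $z_{r,s}$ and $x_{r,j}$ the value $1$ if $r\le k$, and $0$ if $r>k$. Keep the private values and all types. Add three crossings:
\begin{center}
\begin{tabular}{c|cccc}
 & row & column & type & value\\ \hline
$w_1$ & $k$ & $b$ & $\tau$ & $1$\\
$w_2$ & $e$ & $k$ & $\tau$ & $0$\\
$w_3$ & $k$ & $k$ & $\tp(z_{k,e})$ & that of $z_{k,e}$
\end{tabular}
\end{center}
Use these values for every name. The result is a grid frame with an ordinary assignment of values. We claim that its labelling is faithful.

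By the choice of $I$, each new world agrees with its row on the modal formulas of agent $1$ and with its column on those of agent $2$. For agents $i\ge3$ there is nothing to check, since all their cells are singletons before and after the change. For each cell of agent $1$ or $2$, compare its new set of pairs (type, value) with the set it read in $\F_N$:
\begin{itemize}
\item In column $N$, the worlds $z_{1,N}$ and $z_{N,N}$ now really have the values $1$ and $0$. In any other cell, the remaining live worlds still have equal values.
\item In column $b$, $w_1$ repeats the pair of $z_{b,b}$. In row $e$, $w_2$ repeats that of $z_{e,e}$.
\item In row $k$, $w_1$ replaces $z_{k,k}$, and $w_3$ repeats the pair of $z_{k,e}$.
\item In column $k$, $w_2$ replaces $z_{k,k}$.
\end{itemize}
So the two sets agree up to a renaming of values, except that column $k$ has gained the pair of $w_3$. False modal formulas keep their witnesses. If $\Box_2\psi\in\Sigma$ holds in column $k$, then it holds in column $e$, so $\psi\in\tp(w_3)$. If $\nabla_2(\psi,d)\in\Sigma$ holds in column $k$, then it holds in column $e$, so $\psi\notin\tp(w_3)$ by (\ref{private}). This proves the claim.

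Every old type still occurs. By Lemmas \ref{truth} and \ref{diam}, $\phi$ is refuted in $\Sfive mn$.
\end{proof}

\begin{theorem}
For $m,n\ge2$, the logic of $\Sfive mn$ is not finitely axiomatizable.
\end{theorem}
\begin{proof}
Take a sound system with finitely many schemas. By Lemma \ref{short}, for large $N$ the formulas generating its schemas all belong to $\Lambda_N$. Then so do all its theorems, and by Lemma \ref{defect} it is incomplete.
\end{proof}

\section{Decidability}

Fix a formula $\phi_0$, the set $\Sigma=Sub(\phi_0)$, and a model $\M$ in which $\phi_0$ is satisfied. As in the canonical models of \cite{WF14,Ding}, we attach to each world both its own values and the values that the agents know there.

For $\chi=\nabla_i(\psi,d)\in\Sigma$, define $v_\chi(w)$ as follows. If $\chi\land\Diamond_i\psi$ holds at $w$, it is the common $d$-value of the $i$-successors of $w$ satisfying $\psi$. Otherwise it is a fixed default value. The \emph{profile} $\pi(w)$ consists of $\tp(w)$, the values $d(w)$ of the names in $\phi_0$, and all the values $v_\chi(w)$. So it is an element of $\mathcal P(\Sigma)\times O^e$ for some fixed $e\le2|\Sigma|$. We call every element $p$ of this set a profile, and write $\tp(p)$, $d(p)$ and $v_\chi(p)$ for its components.

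The \emph{$i$-view} $\vw_i(p)$ consists of the $\Box_i$- and $\nabla_i$-formulas in $\tp(p)$, together with the entries $v_\chi(p)$ for all $\nabla_i$-formulas $\chi\in\Sigma$. We write $\vw_i(w)$ for $\vw_i(\pi(w))$. In an S5 model, $\vw_i$ is constant on each $i$-cell.

With finitely many values, ordinary filtration works.

\begin{proposition}\label{filt}
If $\phi_0$ is satisfied in a model of $\Sfive mn$ or $\KTB n$ with $k<\infty$ values, then it is satisfied in a model of the same class with $k$ values and at most $2^{|\Sigma|}k^e$ worlds. Hence satisfiability with at most $k$ values is decidable, and so is satisfiability of $\nabla$-free formulas.
\end{proposition}
\begin{proof}
Take the profiles $\pi(w)$ as worlds, with their own types and values. In the S5 case put $p\to_ip'$ iff $\vw_i(p)=\vw_i(p')$. In the KTB case take the image of the relation under $\pi$. The map $\pi$ is onto and preserves the relations. So the diameter does not grow, and false modal formulas keep their witnesses.

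If $p\to_ip'$, then there are $w\to_iw'$ with $\vw_i(w)=\vw_i(p)$ and $\pi(w')=p'$; in the S5 case take $w=w'$. Hence $\Box_i\psi\in\tp(p)$ implies $\psi\in\tp(p')$. Likewise, if $\chi=\nabla_i(\psi,d)\in\tp(p)$ and $\psi\in\tp(p')$, then $d(p')=v_\chi(p)$. So the labelling is faithful. For $\nabla$-free formulas one value is enough.
\end{proof}

With infinitely many values we cannot simply identify values, since this may destroy the witnesses of $\lnot\nabla_i(\psi,d)$. Instead we enlarge the set of profiles until it is symmetric in all but finitely many values.

Call a set of profiles \emph{closed} if it is a finite union of sets $\{\tau\}\times A$, where $A\subseteq O^e$ is the solution set of finitely many equations of the forms $x_j=x_{j'}$ and $x_j=o$ with $o\in O$.

\begin{lemma}\label{closed}
\begin{enumerate}
\item Every set $X$ of profiles has a least closed superset $\overline X$.
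\item If $Y$ is closed, so is $\{p\mid\vw_i(p)=\vw_i(p')\text{ for some }p'\in Y\}$.
\item If $Y$ is closed, there is a finite $K\subseteq O$ such that every function $g:O\to O$ fixing $K$ pointwise maps $Y$ into $Y$.
\item Let $Q$ be a binary relation on profiles such that fixing either argument gives a closed set. If $Q$ contains $X\times X$, then it contains $\overline X\times\overline X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The set of all profiles is closed, and so is the intersection of two closed sets. Embed $O$ in a field. For each of the finitely many $\tau\subseteq\Sigma$, the $\tau$-part of a closed set is the intersection of $O^e$ with an algebraic set. By Hilbert's basis theorem, there is no infinite strictly descending chain of closed sets. So $X$ has a minimal closed superset, and this is the least one.

(2) A variable can be eliminated from a solvable system of our equations by substitution, and the result is again such a system.

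(3) Let $K$ consist of the constants in the equations. Applying $g$ to the entries of a solution gives a solution.

(4) For $p'\in X$, the closed set $\{p\mid Q(p,p')\}$ contains $X$, hence $\overline X$. So for $p\in\overline X$, the closed set $\{p'\mid Q(p,p')\}$ contains $X$, hence $\overline X$.
\end{proof}

\begin{lemma}\label{fmp}
If $\M$ is in $\Sfive m1$ or in $\Sfive22$, then $\phi_0$ is satisfied in a finite model of the same class.
\end{lemma}
\begin{proof}
By adding unused values we may assume that $O$ is infinite. Let $X$ be the set of profiles of worlds of $\M$, and choose $K$ for $\overline X$ by Lemma \ref{closed}(3). Fix $O_0$ with $K\subseteq O_0\subseteq O$ and $|O_0|=|K|+2e+1$. A \emph{$K$-permutation} is a permutation of $O$ fixing $K$ pointwise. An $i$-view is \emph{admissible} if it is $g(\vw_i(w))$ for some world $w$ and some $K$-permutation $g$.

The worlds of the new model are those $p\in\overline X$ whose entries lie in $O_0$ and whose views are all admissible. They carry their own types and values, and $p\to_ip'$ iff $\vw_i(p)=\vw_i(p')$. Whenever a $K$-permutation $g$ sends the entries of $\pi(w)$ into $O_0$, the profile $g(\pi(w))$ is a new world. In particular, $\phi_0$ belongs to the type of some new world.

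\emph{The labelling is faithful.} The following conditions on $p$ define a closed set:
\begin{itemize}
\item $\tp(p)$ is a type;
\item if $\Box_i\psi\in\tp(p)$, then $\psi\in\tp(p)$;
\item if $\chi=\nabla_i(\psi,d)$ and $\psi$ are both in $\tp(p)$, then $d(p)=v_\chi(p)$.
\end{itemize}
They hold on $X$ by reflexivity, so they hold on $\overline X$. All worlds of a new $i$-cell have the same $i$-view, so the left-to-right halves of faithfulness follow.

Conversely, let a $\Box_i$- or $\nabla_i$-formula of $\Sigma$ be missing from $\tp(p)$. Write $\vw_i(p)=g(\vw_i(w))$ with $g$ a $K$-permutation. The formula is false at $w$, as witnessed by worlds $w_1,w_2$ in the $i$-cell of $w$, with $w_1=w_2$ for a box. The restriction of $g$ to $K$ and the entries of $\vw_i(w)$ is an injection into $O_0$. These entries are among the at most $2e$ entries of $\pi(w_1)$ and $\pi(w_2)$. By the size of $O_0$, the restriction extends to a $K$-permutation $g'$ sending all entries of $\pi(w_1)$ and $\pi(w_2)$ into $O_0$. Then $g'(\pi(w_1))$ and $g'(\pi(w_2))$ lie in the $i$-cell of $p$. They are witnesses, because $g'$ keeps different values different.

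\emph{The diameter is preserved.} Let $\M\in\Sfive m1$. The relation ``$\vw_i(p)=\vw_i(p')$ for some $i$'' contains $X\times X$. By Lemma \ref{closed}(4) it contains $\overline X\times\overline X$, so any two new worlds share a cell.

Let $\M\in\Sfive22$. Let $Q(p,p')$ say that for some $p''\in\overline X$ the pair $(\vw_1(p''),\vw_2(p''))$ equals
\[(\vw_1(p),\vw_2(p'))\quad\text{or}\quad(\vw_1(p'),\vw_2(p)).\]
This relation contains $X\times X$, since a path of length at most two can be written as one step of each agent in some order. By Lemma \ref{closed}(2), fixing either argument gives a closed set. So $Q(p,p')$ holds for any two new worlds $p,p'$, with some witness $p''$. Apply to $p''$ a function $O\to O_0$ that fixes $O_0$ pointwise. The result lies in $\overline X$ and has the same two views as $p''$. These are views of $p$ and $p'$, hence admissible. As there is no third agent, the result is a new world, and it is adjacent to both $p$ and $p'$.
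\end{proof}

\begin{theorem}\label{dec}
The logics of $\Sfive m1$, $\Sfive1n$, $\Sfive22$ and $\KTB1$ have the finite model property and are decidable.
\end{theorem}
\begin{proof}
Recall that $\Sfive1n=\KTB1=\Sfive11$. The valid formulas are recursively enumerable, and by Lemma \ref{fmp} so are the others.
\end{proof}

\section{Undecidability}

In all the remaining cases, a short path between two cells can be forced to meet a third cell, which compares what it receives from them. We first isolate the first-order statements that can be expressed in this way and show that they encode tilings. Then we translate them into modal formulas.

\subsection{Pair theories}

A world carries only one value for each name, so only one value per name passes through it from one cell to another. The next definition reflects this. We use first-order logic with three sorts $0,1,2$, counted modulo $3$. Every relation symbol has \emph{at most one argument of each sort}. A \emph{test} is a formula built with $\land$ and $\lor$ from $\bot$, relational atoms, and equalities and inequalities between variables of the same sort.

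\begin{definition}
A \emph{rule} is the universal closure of a formula
\[P(\bar x)\land Q(\bar y)\to\delta_1\lor\dots\lor\delta_h,\]
where $\bar x$ and $\bar y$ are disjoint, and each $\delta_j$ is of one of two kinds:
\begin{itemize}
\item an equality $x=y$ with $x$ in $\bar x$ and $y$ in $\bar y$;
\item a formula $\exists\bar w\,\psi$ with $\psi$ a test and $\bar w$ disjoint from $\bar x\bar y$, whose free variables are among $\bar x\bar y$ and include at most one of each sort.
\end{itemize}
A \emph{pair theory} consists of a sentence $\exists\bar w\,\psi_0$ with $\psi_0$ a test, and finitely many rules, at most one for each ordered pair $(P,Q)$.
\end{definition}

We may also use rules $P(\bar x)\to\exists\bar w\,\psi$ with one premise. For each of them, add a fresh nullary symbol as a second premise and as a conjunct of $\psi_0$.

A tile system is a finite set $T$ with two relations $H,U\subseteq T\times T$. A \emph{tiling} is a map $\tau:\N^2\to T$ such that $\tau(a,b)\,H\,\tau(a+1,b)$ and $\tau(a,b)\,U\,\tau(a,b+1)$ for all $a,b$. It is \emph{periodic} if for some $k\ge1$ we have $\tau(a+k,b)=\tau(a,b)=\tau(a,b+k)$ for all $a,b$. The existence of a tiling is $\Pi^0_1$-complete, and some systems have a tiling but no periodic one \cite{Berger}. The existence of a periodic tiling is undecidable \cite{GK}. See also \cite{BGG}.

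The obstacle to encoding tilings is that the usual statement that a successor relation is functional is not a rule: it needs an inequality between variables of different premises. We will instead obtain functionality by induction along a sequence, a device familiar from Goldfarb's work on the G\"odel class with identity \cite{Goldfarb}. The part of the sequence already known to be functional will be used to simulate the next inequality that we need.

For each sort $k$ we take a unary symbol $\rZ$ of sort $k$, symbols $\rS$ and $\rN$ of sorts $(k,k+1)$, a symbol $\rJ$ of sorts $(k,k+2)$, and a symbol $\rW$ of sorts $(k,k+1,k+2)$. We omit the index $k$, since the arguments determine it. Read $\rS$ as ``next'', $\rJ$ as ``next but one'', and $\rN$ as ``not next''. For each $t\in T$ we take $\rA_t$ of sorts $(1,2)$ and $\rB_t$ of sorts $(2,0)$. Write $\rS(x_0,\dots,x_j)$ for $\bigwedge_{i<j}\rS(x_i,x_{i+1})$. The theory $\Gamma_T$ consists of all well-sorted instances of the following:
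\begin{align*}
&\exists xyz\,\Big(\rZ(x)\land\rZ(y)\land\rZ(z)\land\rS(x,y,z)\land\bigvee_t\rA_t(y,z)\Big)\tag{R0}\\
&\rZ(x)\land\rZ(y)\to x=y\tag{R1}\\
&\rS(x,y)\to\exists zz'\,(\rS(y,z)\land\rJ(y,z'))\tag{R2}\\
&\rS(x,y)\to\exists x'y'\,(\rZ(x')\land\rZ(y')\land(x\ne x'\lor y=y'))\quad\text{for $x$ of sort $0$ or $1$}\tag{R3}\\
&\rJ(x,z)\land\rS(y,z')\to z=z'\lor\rN(x,y)\tag{R4}\\
&\rN(x,y)\to\exists z\,(\rZ(z)\land\rW(x,y,z))\tag{R5}\\
&\rW(x,y,z)\to\exists x'y'z'\,(\rS(z,x',y',z')\land(x\ne x'\lor y\ne y')\land\rW(x,y,z'))\tag{R6}\\
&\rA_t(x,y)\to\exists x_1x_2x_3y_1y_2y_3\,\Big(\rS(x,x_1,x_2,x_3)\land\rS(y,y_1,y_2,y_3)\\
&\hspace{7em}{}\land\rB_t(x_1,y_1)\land\bigvee_{tHt'}\rA_{t'}(x_3,y)\land\bigvee_{tUt'}\rA_{t'}(x,y_3)\Big)\tag{R7}\\
&\rA_t(x,y)\land\rB_{t'}(x',y')\to\rN(x,x')\lor\rN(y,y')\quad\text{for }t\ne t'\tag{R8}
\end{align*}
This is a pair theory.

\begin{lemma}\label{tiles}
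$\Gamma_T$ has a model iff $T$ has a tiling. It has a finite model iff $T$ has a periodic tiling.
\end{lemma}
\begin{proof}
Given a tiling $\tau$, take the universe $\N$, or $\mathbb Z/3k\mathbb Z$ if $\tau$ has period $k$. The sort of a number is its residue modulo $3$. Let $\rZ$ hold of $0,1,2$. Let $\rS(x,y)$ mean $y=x+1$, and let $\rJ(x,y)$ mean $y=x+2$. Let both $\rN(x,y)$ and $\rW(x,y,z)$ mean $y\ne x+1$. Let $\rA_t$ consist of the pairs $(3a+1,3b+2)$, and $\rB_t$ of the pairs $(3a+2,3b+3)$, with $\tau(a,b)=t$. Each of (R0)--(R8) holds by inspection.

Conversely, take a model. By (R0) and (R2) there is a sequence $v_0,v_1,\dots$ that begins with the witnesses of (R0) and satisfies $\rS(v_i,v_{i+1})$ for all $i$. Call $i$ \emph{determined} if $v_{i+1}$ is the only $\rS$-successor of $v_i$. By (R1) and (R3), $0$ and $1$ are determined. Suppose that $i\ge1$ and that $0,\dots,i$ are determined.

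We first show that $\rN(v_i,v_{i+1})$ fails. Otherwise (R5) and (R1) give $\rW(v_i,v_{i+1},v_j)$, where $j\in\{0,1,2\}$ and $j\equiv i-1\pmod3$. As long as $j<i-1$, the indices $j,j+1,j+2$ are determined, so (R6) lets us replace $j$ by $j+3$. We arrive at $\rW(v_i,v_{i+1},v_{i-1})$. Apply (R6) once more. Since $i-1$ and $i$ are determined, its witnesses satisfy $x'=v_i$ and $y'=v_{i+1}$. This contradicts its disjunction of inequalities.

Next, (R2) gives some $z$ with $\rJ(v_i,z)$. Since $\rN(v_i,v_{i+1})$ fails, (R4) shows that every $\rS$-successor of $v_{i+1}$ equals $z$. So $i+1$ is determined. By induction, every index is determined, and $\rN(v_i,v_{i+1})$ fails for all $i\ge1$.

By (R0) and (R7), for all $a,b$ there is now a tile $t$ with $\rA_t(v_{3a+1},v_{3b+2})$. If $t'$ is also such a tile, then (R7) gives $\rB_{t'}(v_{3a+2},v_{3b+3})$, and (R8) forces $t=t'$. Call this unique tile $\tau(a,b)$. By (R7), $\tau$ is a tiling. If the model is finite, then $v_i=v_{i+3k}$ for some $i$ and some $k\ge1$. Since all indices are determined, $v_j=v_{j+3k}$ for all $j\ge i$. So $(a,b)\mapsto\tau(a+i,b+i)$ is a periodic tiling.
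\end{proof}

\subsection{Networks}

Fix a pair theory $\Gamma$. We use one name $d_k$ for each sort $k$, and the following \emph{data letters}:
\begin{itemize}
\item $L_P$ and $R_P$ for each relation symbol $P$, read ``the left (right) premise is a $P$-fact'';
\item $l_k$ and $r_k$ for each sort $k$, read ``$d_k$ has the value it has in the left (right) premise'';
\item $p_x$ for each variable $x$ of $\Gamma$, read ``the value of $x$ is shown here'';
\item $g_\psi$ for $\psi_0$ and for the test $\psi$ of each disjunct $\exists\bar w\,\psi$, read ``$\psi$ is to be checked''.
\end{itemize}
If $x$ has sort $k$, we write $d_x,l_x,r_x$ for $d_k,l_k,r_k$. We put $l=l_0\land l_1\land l_2$ and $r=r_0\land r_1\land r_2$.

A \emph{point} over $O$ is a set of data letters together with values in $O$ for $d_0,d_1,d_2$. Every world of a model thus has a point. For a Boolean combination $\alpha$ of data letters, we evaluate $\Box\alpha$, $\Diamond\alpha$ and $\nabla(\alpha,d_k)$ on a set of points as on a set of successors. Translate tests by letting $^*$ commute with $\bot,\land,\lor$ and putting
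\begin{align*}
(x=y)^*&=\nabla(p_x\lor p_y,d_x),\qquad (x\ne y)^*=\lnot(x=y)^*,\\
P(\bar x)^*&=\Diamond\Big(L_P\land l\land\bigwedge_{x\in\bar x}p_x\Big)\land\Diamond\Big(R_P\land r\land\bigwedge_{x\in\bar x}p_x\Big).
\end{align*}
Let $\delta$ be a disjunct of the rule with premises $P(\bar x)$ and $Q(\bar y)$. If $\delta$ is an equality $x=y$ of the first kind, put $\delta^\circ=l_x\land r_y$. If $\delta$ is $\exists\bar w\,\psi$, put
\[\delta^\circ=g_\psi\land\bigwedge_{x\in\bar x\text{ free in }\delta}(p_x\land l_x)\land\bigwedge_{y\in\bar y\text{ free in }\delta}(p_y\land r_y).\]
Let $\eta$ be the conjunction, over all rules, of $L_P\land R_Q\to\delta_1^\circ\lor\dots\lor\delta_h^\circ$. Finally let
\[\theta=\Box\eta\land\bigwedge_x(\Diamond p_x\land\nabla(p_x,d_x))\land\bigwedge_\psi(\Diamond g_\psi\to\psi^*).\]

A point $z'$ \emph{left-agrees} with $z$ if they contain the same letters $L_P$, and $d_k(z')=d_k(z)$ whenever $z'$ contains $l_k$. \emph{Right-agreement} is defined in the same way from $R_P$ and $r_k$.

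\begin{definition}
A \emph{network} over $O$ is a family of sets of points over $O$, each satisfying $\theta$, whose union $Z$ has two properties:
\begin{description}
\item[(1)] some point in $Z$ contains $g_{\psi_0}$;
\item[(2)] if $z\in Z$ satisfies $l$ and $z'\in Z$ satisfies $r$, then some $z''\in Z$ left-agrees with $z$ and right-agrees with $z'$.
\end{description}
\end{definition}

\begin{lemma}\label{net}
If there is a network over $O$, then $\Gamma$ has a model in which each sort is a copy of $O$.
\end{lemma}
\begin{proof}
Let $P(\bar a)$ hold in $\A$ iff $Z$ contains a point satisfying $L_P\land l$ and a point satisfying $R_P\land r$, both with the values $\bar a$ at the sorts of $P$. Each set $C$ of the network defines an assignment $\sigma_C$, where $\sigma_C(x)$ is the common $d_x$-value of the $p_x$-points in $C$. By induction on tests, if $C$ satisfies $\psi^*$ then $\A\vDash\psi[\sigma_C]$. Hence $\A\vDash\psi[\sigma_C]$ whenever some point of $C$ contains $g_\psi$. By (1), $\A\vDash\exists\bar w\,\psi_0$.

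Suppose that $P(\bar a)$ and $Q(\bar b)$ hold and match the premises of a rule. Take a point $z$ satisfying $L_P\land l$ with the values $\bar a$, and a point $z'$ satisfying $R_Q\land r$ with the values $\bar b$. Take $z''$ as in (2), and a set $C$ of the network containing it. Then $z''$ satisfies $L_P\land R_Q$ and $\eta$, so it satisfies some $\delta^\circ$. If $\delta$ is an equality of sort $k$, then the entries of sort $k$ in $\bar a$ and $\bar b$ both equal $d_k(z'')$. If $\delta$ is $\exists\bar w\,\psi$, then $\sigma_C$ gives the free variables of $\delta$ their values in $\bar a\bar b$, and $\A\vDash\psi[\sigma_C]$. In both cases $\delta$ holds of $\bar a\bar b$.
\end{proof}

For the other direction, let $\A$ be a model of $\Gamma$. A \emph{triple} $u=(u_0,u_1,u_2)$ consists of one element of each sort. A \emph{fact} is a pair $(P,f)$, where $f$ is a triple and $P$ holds of the entries of $f$ at its sorts, or a \emph{blank} fact $(*,f)$ with $f$ any triple.

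Consider tuples $\omega=(F,G,\sigma,u)$, where $F=(P,f)$ and $G=(Q,f')$ are facts, $\sigma$ is an assignment to the variables of $\Gamma$, and $u$ is a triple. The point of $\omega$ gives $d_k$ the value $u_k$ and contains exactly these letters:
\begin{gather*}
L_P\text{ if }P\ne *,\qquad R_Q\text{ if }Q\ne *,\qquad l_k\text{ if }u_k=f_k,\qquad r_k\text{ if }u_k=f'_k,\\
p_x\text{ if $\sigma(x)$ is the entry of $u$ at the sort of $x$},\qquad g_\psi\text{ if }\A\vDash\psi[\sigma].
\end{gather*}
Let $\Omega$ be the set of tuples whose point satisfies $\eta$. It contains every tuple in which $F$ or $G$ is blank.

\begin{lemma}\label{omega}
\begin{enumerate}
\item For all facts $F,G$, some tuple $(F,G,\sigma,u)$ is in $\Omega$.
\item For each $\sigma$, the set of points of the tuples in $\Omega$ with third entry $\sigma$ satisfies $\theta$.
\item The point of some tuple in $\Omega$ contains $g_{\psi_0}$.
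\end{enumerate}
\end{lemma}
\begin{proof}
(1) Only the rule for $(P,Q)$ matters, if there is one. Choose $\sigma$ so that it sends $\bar x,\bar y$ to the entries of $f,f'$ and makes a disjunct $\delta$ true, with witnesses for its quantifiers. Choose $u$ so that it contains $\sigma(x)$ for every free variable $x$ of $\delta$. This is possible because $\delta$ is either a true equality or has at most one free variable of each sort. The point then satisfies $\delta^\circ$.

(2) The conjuncts $\Box\eta$ and $\nabla(p_x,d_x)$ hold by definition, and tuples with blank facts witness $\Diamond p_x$. So $(x=y)^*$ holds iff $\sigma(x)=\sigma(y)$. If $\A\vDash P(\bar x)[\sigma]$, extend $\sigma(\bar x)$ to a triple $u$. The tuples $((P,u),(*,u),\sigma,u)$ and $((*,u),(P,u),\sigma,u)$ witness $P(\bar x)^*$. By induction, $\A\vDash\psi[\sigma]$ implies $\psi^*$, which gives $\Diamond g_\psi\to\psi^*$.

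(3) Take blank facts and an assignment satisfying $\psi_0$.
\end{proof}

\subsection{The modal formula}

We treat three cases together:
\begin{description}
\item[(A)] $\Sfive mn$ with $m\ge3$ and $n\ge2$, where we put $c=n-1$;
\item[(B)] $\Sfive2n$ with $n\ge3$, where we put $c=n-2$;
\item[(C)] $\KTB n$ with $n\ge2$, where we put $c=n-1$.
\end{description}
In (A) and (B) let $a(j)$ be as in Section 3. In (C) let $a(j)=1$.

The idea is to carry a left premise down to level $0$ and a right premise up to level $n$. A path of length $n$ between them must bring the two together at level $c$. We use new letters $q_0,\dots,q_n$ for the levels, $\trk$ for the worlds on the track of such paths, and $\chk$ for auxiliary worlds that check $\theta$. Put $t_j=q_j\land\trk$. For a set $X$ of letters put
\[\Same_i(\alpha,X)=\bigwedge_{p\in X}\big((p\to\Box_i(\alpha\to p))\land(\lnot p\to\Box_i(\alpha\to\lnot p))\big).\]
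Let $X_L$, $X_R$ and $X_D$ be the sets of all $L_P$, all $R_P$, and all data letters. Let $\theta[i,\beta]$ result from $\theta$ by replacing $\Box\alpha$, $\Diamond\alpha$ and $\nabla(\alpha,d_k)$ with $\Box_i(\beta\to\alpha)$, $\Diamond_i(\beta\land\alpha)$ and $\nabla_i(\beta\land\alpha,d_k)$. Let $\Phi$ be the conjunction of the following.

\begin{description}
\item[(F1)] Exactly one $q_j$ holds. For $j<n$ and every agent $i\ne a(j+1)$:
\[q_j\to E(q_0\lor\dots\lor q_{j+1}),\qquad q_j\to\Box_i\lnot q_{j+1},\qquad q_j\land\Diamond_{a(j+1)}q_{j+1}\to\trk.\]
\item[(F2)] For $1\le j\le c$ and $i=a(j)$:
\[t_j\to\Diamond_it_{j-1},\qquad t_{j-1}\to l\land\bigwedge_k\nabla_i(l_k,d_k)\land\Same_i(t_j,X_L).\]
\item[(F3)] For $c<j\le n$ and $i=a(j)$:
\[t_{j-1}\to\Diamond_it_j,\qquad t_j\to r\land\bigwedge_k\nabla_i(r_k,d_k)\land\Same_i(t_{j-1},X_R).\]
\item[(F4)] In case (A), $t_c\to\theta[3,t_c]$. In case (B), $t_c\to\Diamond_1\chk$ and
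\[\chk\to\Diamond_1t_c\land\Same_1(t_c,X_D)\land\bigwedge_k\nabla_1(t_c\lor\chk,d_k)\land\theta[2,\chk].\]
In case (C), $t_c\to\Diamond_1\chk$ and $\chk\to\theta[1,t_c]$.
\end{description}
Put $\phi_\Gamma=t_c\land g_{\psi_0}\land E^n\Phi$.

\begin{lemma}\label{sound}
If $\phi_\Gamma$ is satisfied in a model of the given class with set of values $O$, then there is a network over $O$.
\end{lemma}
\begin{proof}
The formula $\Phi$ holds everywhere. Let $Z$ be the set of points of the $t_c$-worlds. We take the following sets of points:
\begin{itemize}
\item in (A), for each $t_c$-world, the points of its $3$-successors satisfying $t_c$;
\item in (B), for each $\chk$-world, the points of its $2$-successors satisfying $\chk$;
\item in (C), for each $\chk$-world, the points of its successors satisfying $t_c$.
\end{itemize}
By (F4), these sets satisfy $\theta$ and their union is $Z$. In (B) this uses the fact that every $t_c$-world shares its point with a $\chk$-world in its $1$-cell, and conversely. Condition (1) is clear.

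For (2), observe what (F2) says about $a(j)$-related worlds $u\vDash t_{j-1}$ and $u'\vDash t_j$ with $j\le c$. The world $u$ satisfies $l$ and is its own successor, so $u'$ left-agrees with $u$. If $u'$ also satisfies $l$, as it must when $j<c$, then the two have the same letters $L_P$ and the same three values. By (F3), the mirror image of this holds for $j>c$.

Now let $w\vDash t_c\land l$ and $w'\vDash t_c\land r$. Going down from $w$ by (F2), we reach $w_0\vDash t_0$ with the same letters $L_P$ and the same three values as $w$. Going up from $w'$ by (F3), we reach $w_n\vDash t_n$ with the same letters $R_P$ and the same three values as $w'$. By the bound on the diameter and reflexivity, there is a path $w_0,w_1,\dots,w_n$. By (F1) each step raises the level by exactly one, the $j$-th step belongs to agent $a(j)$, and $w_j\vDash t_j$ for every $j$. By the observation, $w_c$ left-agrees with $w_0$ and right-agrees with $w_n$. So its point is as required in (2).
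\end{proof}

\begin{lemma}\label{complete}
If $\Gamma$ has a model $\A$, then $\phi_\Gamma$ is satisfied in a model of the given class, which is finite if $\A$ is finite.
\end{lemma}
\begin{proof}
The values are the elements of $\A$. In all three cases we have the following worlds, all of which satisfy $\trk$:
\begin{itemize}
\item for $\omega\in\Omega$, a world $z_\omega$ of level $c$ with the point of $\omega$;
\item for each fact $F=(P,f)$ and $0\le j<c$, a world $x_{F,j}$ of level $j$ with values $f$ and data letters $l_0,l_1,l_2,L_P$;
\item for each fact $G=(Q,f')$, a world $y_G$ of level $n$ with values $f'$ and data letters $r_0,r_1,r_2,R_Q$.
\end{itemize}
For blank facts, $L_P$ or $R_Q$ is omitted. Unless we say otherwise, a world added below satisfies only the letter of its level. Unspecified values are arbitrary.

\textbf{Case (A).} Take the grid frame of Definition \ref{grid} whose row and column indices are the facts, and in which $z_\omega$, for $\omega=(F,G,\sigma,u)$, is a crossing of row $F$ and column $G$. This is possible by Lemma \ref{omega}(1). Then, for each $\sigma$, merge the $z_\omega$ with third entry $\sigma$ into one $3$-cell. The diameter is at most $n$ by Lemma \ref{diam}.

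\textbf{Case (B).} For $\omega=(F,G,\sigma,u)\in\Omega$ add two worlds of level $n-1$. The world $z'_\omega$ satisfies $\trk$ and has the point of $y_G$. The world $z''_\omega$ satisfies $\chk$ and has the point of $\omega$. Also add a world $h_F$ of level $n-2$ for each fact, and a world $h_\sigma$ of level $n-1$ for each assignment. Agent $2$ has three families of \emph{large} cells:
\[\{x_{F,c-1},h_F\}\cup\{z_\omega\mid\omega_1=F\},\qquad\{y_G\}\cup\{z'_\omega\mid\omega_2=G\},\qquad\{h_\sigma\}\cup\{z''_\omega\mid\omega_3=\sigma\},\]
where $\omega_1,\omega_2,\omega_3$ are the first three entries of $\omega$. Agent $1$ has the cells $\{z_\omega,z'_\omega,z''_\omega\}$, the set of all $h_F$, the set of all $y_G$, and the set of all $h_\sigma$. As in a grid frame, $\{x_{F,j-1},x_{F,j}\}$ is an $a(j)$-cell for $1\le j<c$, and the worlds $x_{F,0}$ form an $a(0)$-cell.

Any two large cells meet a common $1$-cell. Within a family this is clear. Between the first two families it follows from Lemma \ref{omega}(1). For the other pairs, use a tuple with a blank fact. So any two worlds in large cells are within three steps, and every $x_{F,j}$ is within $(c-1)+3=n$ steps of every such world. Finally, $x_{F,i}$ and $x_{F',j}$ are joined by paths of lengths $i+j+1$ and $2(c-1)-i-j+3$, which add up to less than $2n$.

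\textbf{Case (C).} For each assignment $\sigma$ add a world $e_\sigma$ of level $n$ satisfying $\chk$. Call the worlds introduced so far \emph{main}. Join $x_{F,j-1}$ to $x_{F,j}$ for $1\le j<c$. For $\omega=(F,G,\sigma,u)\in\Omega$, join $z_\omega$ to $x_{F,c-1}$, $y_G$ and $e_\sigma$. For $1\le j\le n$, add a world $h_j$ of level $j$ and join it to all main worlds of levels $j-1$ and $j$. Add all loops.

Every main world has a main neighbour on each adjacent level. Two main worlds of the same level are within two steps. Main worlds of levels $i<j$ are within $j-i+1$ steps, through $h_{i+1}$. This is at most $n$ unless $i=0$ and $j=n$. In that case Lemma \ref{omega}(1), or a tuple with $G$ blank, gives a path of length $n$. The world $h_j$ is within $i-j+1$ steps of any main world of level $i\ge j$, and within $j-i$ steps of any main world of level $i<j$. For $i<j$, it is within $j-i+1$ steps of $h_i$. All these numbers are at most $n$.

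\textbf{Verification of $\Phi$.} In each case, a step that raises the level starts at a $t_j$-world, ends at level $j+1$, and belongs to agent $a(j+1)$. This gives (F1).

For (F2), let $j\le c$ and $F=(P,f)$. The $a(j)$-successors of $x_{F,j-1}$ that contain any data letter are worlds $x_{F,i}$ or worlds $z_\omega$ with $\omega_1=F$. They have the same letters from $X_L$ as $x_{F,j-1}$, and those containing $l_k$ have the $d_k$-value $f_k$.

For (F3), argue in the same way with $y_G$ and its successors $z_\omega$ or $z'_\omega$ with $\omega_2=G$. In case (B) the argument also applies to $z'_\omega$ and its $1$-cell. The diamonds in (F2)--(F4) outside $\theta$ are witnessed by construction.

The relativized copies of $\theta$ in (F4) hold by Lemma \ref{omega}(2). The remaining conjuncts in case (B) hold because $z_\omega$ and $z''_\omega$ have the same point. So $\Phi$ is true everywhere, and by Lemma \ref{omega}(3), $\phi_\Gamma$ holds at some $z_\omega$.
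\end{proof}

We can now complete the classification.

\begin{theorem}
The logic of $\Sfive mn$ is decidable iff $m=1$, $n=1$, or $m=n=2$. The logic of $\KTB n$ is decidable iff $n=1$. In each of the other cases, already for formulas with three value names:
\begin{enumerate}
\item satisfiability is $\Pi^0_1$-complete;
\item some satisfiable formula has no model in the class with finitely many values, so the finite model property fails;
\item the set of formulas valid in all models of the class with finitely many values is not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
The decidable cases are Theorem \ref{dec}, and the others are (A), (B) and (C). Given a tile system $T$, we can compute $\phi_{\Gamma_T}$. By Lemmas \ref{tiles}, \ref{net}, \ref{sound} and \ref{complete}, it is satisfiable in the class iff $T$ has a tiling, and it is satisfiable there with finitely many values iff $T$ has a periodic tiling. Since validity is recursively enumerable, (1) follows. For (2), take a system that has tilings but no periodic one. For (3), satisfiability with finitely many values is recursively enumerable by Proposition \ref{filt}. It is undecidable, so its complement is not recursively enumerable.
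\end{proof}

\section{Conclusion}

The low cost of the knowing-what operator on K and S5 does not survive a bound on the diameter. One Sahlqvist axiom, which does not mention values, can make the logic undecidable and can force a formula to use infinitely many values. On S5 models $\nabla_i(\phi,d)$ is equivalent to $\Box_i[\phi]\nabla_i(\top,d)$, where $[\phi]$ is public announcement (compare \cite{WF13}). So the undecidability in cases (A) and (B) also holds for Plaza's original language, when the initial model is taken from the class in question.

Several finer questions remain. Our reduction uses three names, and we do not know the classification for one or two. The proof of Lemma \ref{fmp} gives no bound on the size of $K$, so it yields no complexity bound for $\Sfive22$ or $\Sfive m1$. Finally, we have not determined whether the logics of $\Sfive m1$ for $m\ge2$, or of $\KTB n$ for $n\ge2$, are finitely axiomatizable.

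\end{document}
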